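# Generalized Pareto Processes and Equal Predictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions of a future observation can be forecast best in the autoregressive generalized Pareto (ARGP) process. It turns out that all of them are forecast equally well. Our main result is that this property determines the model. Suppose two random variables are stochastically increasing in each other, all functions of the second are equally predictable from the first, and the second takes infinitely many values. Then their copula is $uv+\min\{pu(1-v),\,qv(1-u)\}$. For continuous marginals, the stationary Markov chains with these properties are exactly the modified ARGP processes and their time reversals. For censored marginals one obtains the truncated ARGP process. We also determine all finite-valued exceptions and show that neither monotonicity assumption can be dropped.

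## 1. Introduction

***Motivation: Forecasting Fund Redemptions.*** Desmettre, de Kock, Ruckdeschel and Seifried (2017), henceforth DKRS, model redemptions from a mutual fund by the ARGP process and its modified (MARGP) and truncated (TARGP) variants. They assemble these processes from mechanisms that imitate the observed paths, such as a deterministic build-up followed by a sudden drop.

A fund manager may wish to forecast many different *observables* $g(X_{t+h})$: the logarithmic redemption, the excess over a reserve, or the indicator that a reserve is breached. Usually these differ widely in predictability. In a Gaussian autoregression with coefficient $\phi$, the present explains the fraction $\phi^{2k}$ of the variance of the $k$-th Hermite polynomial one step ahead. More generally, whenever the copula has a square-integrable density, some observables are almost unpredictable.

***Equal Predictability and ARGP Processes.*** For the ARGP process with parameter $\beta$, a short computation gives
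$$\operatorname{Var}\mathbb E[g(X_{t+h})\mid X_0,\dots,X_t]=\beta^h\operatorname{Var}g(X_{t+h})\qquad\text{for every }g\in L^2. \tag{1.1}$$
This raises the question of the present article: which other models make all observables equally predictable?

Without further assumptions no list can be expected, since the incidence matrix of every symmetric block design provides an example. We therefore require that past and future be stochastically increasing in each other. The answer is then complete, for arbitrary marginals and without smoothness assumptions. Apart from finite-valued exceptions, which we describe, the copula must be
$$C_{p,q}(u,v)\triangleq uv+\min\{p\,u(1-v),\ q\,v(1-u)\},\qquad p,q\in[0,1]. \tag{1.2}$$
These are precisely the MARGP copulas and their transposes. Thus the build-up function, the drop mechanism and the second switching layer of DKRS are all forced by two properties that mention none of them.

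***Related Models.*** Up to a marginal transformation, the ARGP process is the Pareto process of Yeh, Arnold and Robertson (1988) and the logistic process of Arnold and Robertson (1989). The closest earlier characterization is due to Arnold and Hallett (1989), who single it out among the stationary recursions $X_n=c\min(X_{n-1},Y_n)$. We assume no recursion. In this respect our result resembles that of Dombry and Eyi-Minko (2014), who identify the stationary max-stable Markov chains as max-autoregressions and their time reversals.

The copulas (1.2) belong to the class of Marshall (1996). The case $p=q$, where equal predictability is obvious, is the repeat-or-redraw chain of Jacobs and Lewis (1978). For the related Marshall–Olkin copulas, Bücher and Staud (2024) compute the maximal correlation, that is, the norm of the conditional expectation operator on centered functions.

In terms of the Markov product of Darsow, Nguyen and Olsen (1992), equal predictability says that $C^\top*C$ is a mixture of independence and comonotonicity. The map $C\mapsto C^\top*C$ is studied by Fuchs (2024), and its range by Drnovšek, Kokol Bukovšek and Stopar (2026). Siburg and Strothmann (2021) classify the idempotent stochastically increasing copulas. We have not found (1.1) or our classification in the literature.

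***Organization of the Article.*** Section 2 defines the two properties, and Section 3 verifies them for the processes of DKRS. Section 4 classifies all pairs that have them, and Section 5 all stationary Markov chains. Section 6 returns to fund redemptions, and Section 7 concludes.

## 2. Two Dependence Features

Let $X,Y$ be non-degenerate real random variables with cdfs $F,G$.

**Definition 2.1.** The pair $(X,Y)$ is

- *monotone* (M) if $P(Y\le y\mid X=x)$ can be chosen non-increasing in $x$, and $P(X\le x\mid Y=y)$ non-increasing in $y$;
- *equally predictable* (EP) with coefficient $\varrho\ge0$ if $\operatorname{Var}\mathbb E[g(Y)\mid X]=\varrho^2\operatorname{Var}g(Y)$ whenever $\mathbb Eg(Y)^2<\infty$.

Property (M) is the positive regression dependence of Lehmann (1966), taken in both directions. Under (EP), $\varrho$ is the maximal correlation, and $\varrho=0$ means independence.

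***The Uniform Scale.*** Put $X^*\triangleq F(X-)+\zeta\,(F(X)-F(X-))$, and define $Y^*$ likewise, using independent uniform randomizers. Then $X^*$ and $Y^*$ are uniform, $X=F^{-1}(X^*)$ and $Y=G^{-1}(Y^*)$; see Rüschendorf (2009). Let $C$ be the joint cdf of $(X^*,Y^*)$ and set
$$D(u,v)\triangleq C(u,v)-uv .$$
Let $S_F$ be the closure in $(0,1)$ of $F(\mathbb R)\cap(0,1)$. Its gaps are the intervals $(F(x-),F(x))$. The function $D$ is affine in $u$ on each gap of $S_F$, and affine in $v$ on each gap of $S_G$. The set $S_G$ is finite if and only if $Y$ takes finitely many values.

Let $\mathcal H$ be the space of centered functions in $L^2(0,1)$, and put
$$k_v\triangleq \mathbb I_{(0,v]}-v,\qquad K(v,w)\triangleq\langle k_v,k_w\rangle=\min\{v(1-w),\,w(1-v)\}.$$
The variable $k_v(X^*)$ is a function of $X$ if and only if $v\in S_F$. These $k_v$ span the closed subspace $\mathcal H_F$ of centered observables of $X$.

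Define $T:\mathcal H\to\mathcal H_F$ by $(Tg)(X^*)=\mathbb E[g(Y^*)\mid X^*]$. Then $D(u,v)=\langle k_u,Tk_v\rangle$ and $Tk_v=\partial_1D(\cdot,v)$. Since $\partial_1C(u,G(y))=P(Y\le y\mid X=F^{-1}(u))$ almost everywhere, and by polarization,
$$\begin{aligned}\text{(M)}&\iff D\text{ is concave in each argument},\\ \text{(EP)}&\iff\langle Tk_v,Tk_w\rangle=\varrho^2K(v,w)\ \text{ for all }v,w\in S_G.\end{aligned}$$

***The Log-Odds Shift.*** Write $\ell(u)\triangleq\log\frac{u}{1-u}$ and $e_{\ell(u)}\triangleq k_u/\|k_u\|$. Then
$$\langle e_s,e_t\rangle=e^{-|s-t|/2},\qquad s,t\in\mathbb R. \tag{2.1}$$
This is the classical passage from the Brownian bridge to the Ornstein–Uhlenbeck process (Doob, 1949; Anderson and Darling, 1952).

**Lemma 2.2.** *The rule $\Theta_ae_s\triangleq e_{s+a}$ defines a group of orthogonal operators on $\mathcal H$, unitarily equivalent to the translations of $L^2(\mathbb R)$. For $p,q>0$ and $a=\log(p/q)$,*
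$$\sqrt{pq}\,\langle k_u,\Theta_{-a}k_v\rangle=\min\{p\,u(1-v),\ q\,v(1-u)\}. \tag{2.2}$$
*In particular, $C=C_{p,q}$ if and only if $T=\sqrt{pq}\,\Theta_{-a}$.*

*Proof.* The functions $r\mapsto e^{(r-s)/2}\,\mathbb I(r<s)$ are translates of one another and have the inner products (2.1). They are total in $L^2(\mathbb R)$, because $\int_{-\infty}^se^{r/2}\varphi(r)\,dr=0$ for all $s$ forces $\varphi=0$. The $e_s$ are total in $\mathcal H$, so the first claim follows. The left side of (2.2) equals
$$\sqrt{pq\,u(1-u)v(1-v)}\;e^{-|\ell(v)-a-\ell(u)|/2},$$
and the two signs of the modulus give the two terms of the minimum. ∎

Every $C_{p,q}$ is concave in each argument. Hence every pair with continuous marginals and copula $C_{p,q}$ satisfies (M) and (EP), with $\varrho^2=pq$.

## 3. Processes Matching the Features

Throughout this section the processes are stationary with a continuous marginal cdf $G$, for instance a generalized Pareto cdf, and $\beta,\gamma\in(0,1]$.

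### 3.1. The ARGP Process

On the uniform scale, the process is given by
$$X_t^*=U_tf^*(X^*_{t-1})+(1-U_t)\min\{f^*(X^*_{t-1}),\epsilon^*_t\},\qquad f^*(u)=\frac{u}{\beta+(1-\beta)u},$$
with independent $U_t\sim\mathrm{Bernoulli}(\beta)$ and uniform $\epsilon_t^*$. Note that $\ell(f^*(u))=\ell(u)+a$ for $a=\log(1/\beta)$.

**Proposition 3.1.** *The pair $(X_t,X_{t+h})$ has copula $C_{1,\beta^h}$, and (1.1) holds.*

*Proof.* Let $v=f^*(u)$. Then
$$P(X_1^*>v\mid X_0^*=x)=(1-(1-\beta)v)\,\mathbb I(x>u)=\frac{1-v}{1-u}\,\mathbb I(x>u).$$
So the one-step operator satisfies $Tk_v=\frac{1-v}{1-u}k_u$. After normalization this reads $Te_s=\sqrt\beta\,e_{s-a}$. Hence $T^h=\beta^{h/2}\Theta_{-ha}$, and Lemma 2.2 and the Markov property give the result. ∎

### 3.2. The Modified ARGP Process

DKRS use two versions of the MARGP process $\{\tilde X_t\}$. In the *latent version*, defined in their Section 3.2, each value of an ARGP process is kept with probability $\gamma$ and otherwise replaced by an independent draw from $G$. In the *Markov version*, which underlies the computations in their Sections 4 and 5, one makes an ARGP step from $\tilde X_{t-1}$ with probability $\gamma$ and otherwise draws afresh. For $h\ge1$, put $\kappa_h\triangleq\gamma^2$ in the latent version and $\kappa_h\triangleq\gamma^h$ in the Markov version.

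**Proposition 3.2.** *The pair $(\tilde X_t,\tilde X_{t+h})$ has copula $C_{\kappa_h,\kappa_h\beta^h}$. It satisfies (M) and (EP), with $\varrho^2=\kappa_h^2\beta^h$.*

*Proof.* With probability $\kappa_h$ the pair is an ARGP pair at lag $h$, and otherwise it is independent. Its operator is therefore $\kappa_h\beta^{h/2}\Theta_{-ha}$. ∎

**Corollary 3.3.** *Consider the Markov version with $\beta<1$, and let $r=\gamma\sqrt\beta$. As $g$ ranges over the observables of unit variance, the values of $\lim_n n^{-1}\operatorname{Var}\sum_{t=1}^ng(\tilde X_t)$ fill exactly the open interval $\big(\frac{1-r}{1+r},\frac{1+r}{1-r}\big)$.*

*Proof.* By Lemma 2.2 and Plancherel's theorem, the autocorrelation at lag $h$ is $r^h\int\cos(ha\theta)\varphi_g(\theta)\,d\theta$. Here $\varphi_g$ is an even probability density, and every such density occurs. Summing over $h$ gives
$$\int\frac{1-r^2}{1-2r\cos(a\theta)+r^2}\,\varphi_g(\theta)\,d\theta .$$
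The first factor is continuous and attains its extreme values $\frac{1\mp r}{1\pm r}$ only on a null set. ∎

### 3.3. The Truncated ARGP Process

Let $V_t=(\tilde X_t-z)_+$, where $z^*\triangleq G(z)\in(0,1)$. Censoring preserves equal predictability in the backward direction.

**Proposition 3.4.** *The pair $(V_{t+h},V_t)$ satisfies (EP) with $\varrho^2=\kappa_h^2\beta^h$. In the forward direction,*
$$\operatorname{Var}\mathbb E[g(V_{t+h})\mid V_t]=\kappa_h^2\beta^h\,\operatorname{Var}\mathbb E\big[g(V_t)\,\big|\,\max\{\tilde X^*_t,(f^*)^h(z^*)\}\big].$$
*In the Markov version, $\{V_t\}$ is itself a Markov chain.*

*Proof.* Let $Q_b$ be the orthogonal projection onto the closed span of $\{e_s:s\ge b\}$. The centered observables of $V_t$ form the range of $Q_b$ for $b=\ell(z^*)$. The backward operator $\kappa_h\beta^{h/2}\Theta_{ha}$ leaves this range invariant, which proves the first claim. The second follows from $Q_b\Theta_{-ha}=\Theta_{-ha}Q_{b+ha}$.

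In the Markov version, the same invariance shows that $\mathbb E[g(V_{t-1})\mid\tilde X_t,\tilde X_{t+1},\dots]$ is a function of $V_t$. So $\{V_t\}$ is Markov in reversed time, and hence Markov. ∎

## 4. Classification of Pairs

We return to arbitrary $F$ and $G$, and assume that $X$ and $Y$ are not independent. Write $S=S_G$, $v_-=\inf S$ and $v_+=\sup S$.

### 4.1. A Correlation Inequality

Under (M), the function $D$ is separately concave, vanishes on the boundary of the square, and is not identically zero. Hence $D>0$ on $(0,1)^2$. The measure $\mu_v\triangleq-\partial_1^2D(\cdot,v)$ on $(0,1)$ is non-negative, finite and non-zero. Let $A_v$ be its support, so that $D(\cdot,v)$ is locally affine precisely off $A_v$.

**Proposition 4.1.** *Assume (M). Whenever $G(y),G(y')\in(0,1)$,*
$$\operatorname{Cor}\big[P(Y\le y\mid X),\,P(Y\le y'\mid X)\big]\ \ge\ \operatorname{Cor}\big[\mathbb I(Y\le y),\,\mathbb I(Y\le y')\big]. \tag{4.1}$$
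*Moreover, the following are equivalent:*

*(a) (EP) holds;*

*(b) equality holds in (4.1) for all such $y,y'$;*

*(c) for all $v\in S$ and $u\in A_v$, the function $D(u,\cdot)$ is proportional to $K(v,\cdot)$ on $S$.*

*Proof.* Integration by parts gives
$$\Gamma(v,w)\triangleq\langle Tk_v,Tk_w\rangle=\int D(u,w)\,\mu_v(du).$$
By concavity, $D(u,w)/w$ is non-increasing in $w$ and $D(u,w)/(1-w)$ is non-decreasing. Therefore
$$D(u,w)\ge D(u,v)\,K(v,w)/K(v,v). \tag{4.2}$$
Put $R(v)\triangleq\Gamma(v,v)/K(v,v)>0$. Integrating (4.2) against $\mu_v$ yields $\Gamma(v,w)\ge R(v)K(v,w)$. By symmetry,
$$\Gamma(v,w)\ge\max\{R(v),R(w)\}\,K(v,w)\ge\sqrt{R(v)R(w)}\,K(v,w).$$
This is (4.1). Equality holds throughout if and only if $R$ is constant on $S$ and $\Gamma=RK$ on $S^2$. So (a) and (b) are equivalent.

Under (a), the two sides of (4.2) have the same $\mu_v$-integral for $v,w\in S$. They are continuous in $u$, so they agree on $A_v$, which is (c). Under (c), we have $\Gamma(v,w)=R(v)K(v,w)$ on $S^2$. Since $\Gamma$ and $K>0$ are symmetric, $R$ is constant on $S$, which is (a). ∎

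### 4.2. The General Solution

The next result describes all monotone, equally predictable pairs.

**Theorem 4.2.** *The pair $(X,Y)$ satisfies (M) and (EP) if and only if there are concave functions $\alpha,\omega:(0,1)\to(0,\infty)$ such that, with $\tau\triangleq\alpha/(\alpha+\omega)$:*

*(i) $D(u,v)=\min\{\alpha(u)(1-v),\ \omega(u)v\}$ for all $u\in(0,1)$ and $v\in S$;*

*(ii) $v_-\le\tau\le v_+$;*

*(iii) $\alpha$ is locally affine on $\{\tau<v_+\}$, and $\omega$ is locally affine on $\{\tau>v_-\}$.*

*In that case they can be chosen so that $\alpha(u)\le u$, $\omega(u)\le1-u$, and $\tau$ takes every value in $S$.*

*Proof.* Assume (M) and (EP), and define
$$\alpha(u)\triangleq\sup_{w\in S}\frac{D(u,w)}{1-w},\qquad\omega(u)\triangleq\sup_{w\in S}\frac{D(u,w)}{w}.$$
The bound $C(u,w)\le\min\{u,w\}$ gives $\alpha(u)\le u$ and $\omega(u)\le1-u$. The suprema are monotone limits along $S$, as $w\to v_+$ and $w\to v_-$ respectively. Hence $\alpha$ and $\omega$ are concave. Letting $w\to v_-$ in $\alpha(u)(1-w)\ge w\cdot D(u,w)/w$ gives $\alpha(1-v_-)\ge\omega v_-$, that is, $\tau\ge v_-$. Likewise $\tau\le v_+$, so (ii) holds.

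We use the following observation twice:

$(\ast)$ If $D(u,\cdot)=mK(v,\cdot)$ on $S$ for some $m>0$ and $v\in S$, then $\alpha(u)=mv$ and $\omega(u)=m(1-v)$. Hence $\tau(u)=v$, and (i) holds at $(u,w)$ for every $w\in S$.

By Proposition 4.1(c), this applies to every $u\in A_v$. In particular $\tau=v$ on the non-empty set $A_v$, so $\tau$ takes every value in $S$.

To prove (i), fix $v\in S$ and a component $J$ of $(0,1)\setminus A_v$. There are two cases.

- Suppose $J$ meets $A_w$ for some $w\in S$. Since $D(\cdot,v)$ is affine on $J$, the functions $\alpha(1-v)-D(\cdot,v)$ and $\omega v-D(\cdot,v)$ are concave and non-negative on $J$. By $(\ast)$, one of them vanishes at a point of the open interval $J$. It then vanishes on all of $J$, which gives (i) on $J\times\{v\}$.
- Suppose $J$ meets no $A_w$ with $w\in S$. Then all $D(\cdot,w)$, $w\in S$, are affine on $J$. The endpoints of $J$ lie in $A_v\cup\{0,1\}$, where $D(u,\cdot)$ is a multiple of $K(v,\cdot)$ on $S$. The same is then true throughout $J$, and $(\ast)$ gives (i).

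For (iii), suppose $\tau(u)>v_-$ and choose $v\in S$ with $v<\tau(u)$. On a neighborhood of $u$ we have $\tau>v$. This neighborhood avoids $A_v$, and $\omega=D(\cdot,v)/v$ on it by (i). So $\omega$ is affine there. The argument for $\alpha$ is symmetric.

Conversely, assume (i)–(iii). The right side of (i) is concave in each argument, and $D$ arises from it by linear interpolation across the gaps of $S$. This gives (M). Let $v\in S$. On $\{\tau>v\}$ we have $D(\cdot,v)=\omega v$, and on $\{\tau<v\}$ we have $D(\cdot,v)=\alpha(1-v)$. Both are locally affine by (iii), so $A_v\subset\{\tau=v\}$. Where $\tau(u)=v$, condition (i) reads $D(u,\cdot)=(\alpha+\omega)(u)\,K(v,\cdot)$ on $S$. Proposition 4.1 now gives (EP). ∎

### 4.3. Rigidity

So far we have not used that $C$ assigns non-negative mass to rectangles. This constraint reduces the general solution to two parameters.

**Theorem 4.3.** *Suppose that $Y$ is not concentrated on a finite set. Then $(X,Y)$ satisfies (M) and (EP) with coefficient $\varrho>0$ if and only if there are $p,q\in(0,1]$ with $pq=\varrho^2$ such that*
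$$P(X\le x,\,Y\le y)=C_{p,q}(F(x),G(y))\quad\text{for all }x,y,\qquad\ell(S_G)-\log(p/q)\subset\ell(S_F).$$
*The inclusion is automatic if $F$ is continuous.*

*Proof.* Assume (M) and (EP), and take $\alpha,\omega,\tau$ from Theorem 4.2, with the additional properties stated there. Call a component of the open set $\{v_-<\tau<v_+\}$ a *lap*. Laps exist, since $\tau$ is continuous and takes every value in $S$.

*Step 1: every lap is mapped bijectively onto $(v_-,v_+)$.* Let $L=(b,c)$ be a lap. At an endpoint lying in $(0,1)$, the value of $\tau$ is $v_-$ or $v_+$. So if $\tau$ were constant on $L$, then $L=(0,1)$, which is impossible because $\tau$ takes every value in $S$.

By (iii), $\alpha$ and $\omega$ are affine on $L$. We have just seen that they are not proportional. Hence they have no common zero on $[b,c]$, and $\tau$ is strictly monotone on $L$. If $b=0$, then $\alpha(0+)=0$, so $\tau(0+)=0=v_-$. If $c=1$, then $\omega(1-)=0$, so $\tau(1-)=1=v_+$. This proves the claim. It also shows that a lap on which $\tau$ decreases has its closure inside $(0,1)$.

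*Step 2: $\tau$ increases on every lap.* Suppose $\tau$ decreases on $L$, and let $\delta\triangleq\min_{\bar L}\omega>0$. Take $w<v$ in $S\cap(v_-,v_+)$, and let $u<u'$ be the points of $L$ with $\tau(u)=v$ and $\tau(u')=w$. By (i),
$$D(u,v)-D(u,w)=\omega(u)(v-w),\qquad D(u',v)-D(u',w)=-\alpha(u')(v-w).$$
The $C$-mass of $(u,u']\times(w,v]$ is therefore
$$(v-w)\,\big(u'-u-\omega(u)-\alpha(u')\big).$$
This is non-negative, so $u'-u\ge\delta$. Thus the preimages in $L$ of the points of $S\cap(v_-,v_+)$ are $\delta$-separated. Hence $S$ is finite, contrary to our assumption.

*Step 3: identification.* Between two increasing laps, $\tau$ would pass from $v_+$ to $v_-$, and this would create a decreasing lap. So there is exactly one lap $(b,c)$. By continuity, $\tau=v_-$ on $(0,b]$ and $\tau=v_+$ on $[c,1)$. By (iii) and the bounds on $\alpha$ and $\omega$, there are $p,q\in(0,1]$ with
$$\alpha(u)=pu\ \text{ on }(0,c),\qquad\omega(u)=q(1-u)\ \text{ on }(b,1).$$
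Let $v\in S$. For $u\in(b,c)$, condition (i) gives
$$D(u,v)=\min\{pu(1-v),\,qv(1-u)\}. \tag{4.3}$$
For $0<u\le b$ we have $\tau(u)\le v$, so $D(u,v)=pu(1-v)$. The inequality $pu(1-v)\le qv(1-u)$ holds at $u=b$, and hence to the left of $b$. So (4.3) holds on $(0,b]$, and symmetrically on $[c,1)$.

This proves the formula for the joint cdf. With $a=\log(p/q)$, Lemma 2.2 turns (4.3) into $Te_s=\sqrt{pq}\,e_{s-a}$ for $s\in\ell(S_G)$. Thus $pq=\varrho^2$. Moreover $e_{s-a}\in\mathcal H_F$, which means $s-a\in\ell(S_F)$.

For the converse, which holds for any $G$, realize $X=F^{-1}(X')$ and $Y=G^{-1}(Y')$ with $(X',Y')\sim C_{p,q}$. For $s\in\ell(S_G)$, the variable $\mathbb E[e_s(Y')\mid X']=\sqrt{pq}\,e_{s-a}(X')$ is a function of $X$ by the inclusion. So (EP) follows from (2.1). Property (M) holds because $C$ is a bilinear interpolation of the separately concave function $C_{p,q}$. ∎

For copulas, the theorem takes the following form. Here $M(u,v)=\min\{u,v\}$ and $\Pi(u,v)=uv$.

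**Corollary 4.4.** *Among copulas that are concave in each argument, the solutions of*
$$C^\top*C=\varrho^2M+(1-\varrho^2)\Pi$$
*are exactly the $C_{p,q}$ with $pq=\varrho^2$. Moreover, for each $\delta>0$ there is $\varepsilon>0$ with the following property. If, for such a copula, the ratios $\operatorname{Var}\mathbb E[g(Y)\mid X]/\operatorname{Var}g(Y)$ all lie in an interval of length $\varepsilon$, then $\|C-C_{p,q}\|_\infty<\delta$ for some $p,q\in[0,1]$.*

*Proof.* We have $(C^\top*C)(v,w)=vw+\langle Tk_v,Tk_w\rangle$, so the equation is (EP). The first claim is Theorem 4.3 for $\varrho>0$, and for $\varrho=0$ the only solution is $\Pi$.

If the second claim failed, there would be counterexamples $C_n$ with $\varepsilon_n\to0$. By compactness we may assume that they converge uniformly to a separately concave copula $C$. By concavity, $\partial_1C_n(\cdot,v)\to\partial_1C(\cdot,v)$ almost everywhere and boundedly. Hence the contractions $T_n$ converge strongly to $T$, and $C$ satisfies (EP). So $C$ is some $C_{p,q}$, a contradiction. ∎

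### 4.4. Necessity of the Assumptions

**Remark 4.5 (Finitely many values).** If $Y$ takes two values, (EP) is automatic. Suppose it takes $n\ge3$ values $y_i$ with probabilities $\pi_i$. For $0<\varrho\le\min_i\pi_i/(1-\pi_i)$, set
$$P(X=-y_i,\,Y=y_j)\triangleq(1+\varrho)\pi_i\pi_j-\varrho\,\pi_j\,\mathbb I(i=j).$$
For centered $g$ we have $\mathbb E[g(Y)\mid X]=-\varrho\,g(-X)$ and $\mathbb E[g(-X)\mid Y]=-\varrho\,g(Y)$. So (M) and (EP) hold, and $D(u,v)=\varrho K(1-u,v)$ for $v\in S$.

For $v<w$ in $S$, the ratio $D(u,w)/D(u,v)$ drops from $w/v$ at $u=1-w$ to $(1-w)/(1-v)$ at $u=1-v$. For every $C_{p,q}$ with $pq>0$, this ratio is non-decreasing in $u$. Thus Theorem 4.3 fails for *every* such law of $Y$.

Several laps can also occur. For $S=\{\frac13,\frac23\}$ and small $\eta>0$, take $\alpha(u)=\eta\min\{u,1-u\}$ and $\omega=\min\{\eta/4,\,2\alpha\}$ in Theorem 4.2. ⋄

**Remark 4.6 (One-sided monotonicity).** Let $\lambda_-$ and $\lambda_+$ be the uniform laws on $(0,\frac12]$ and $(\frac12,1)$. Consider the following chain.

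- From $x\le\frac12$, with probability $\frac23$ make an ARGP step with $\beta=\frac14$, rescaled to $(0,\frac12]$. Otherwise draw from $\lambda_+$.
- From $x>\frac12$, stay put with probability $\frac13$. Otherwise draw uniformly from $(0,1)$.

On centered functions supported in $(0,\frac12]$, the transition operator is $\frac13$ times a rescaled copy of $\Theta_{-\log4}$. On their orthogonal complement in $\mathcal H$, it is $\frac13$ times the identity. So the uniform law is stationary, and (EP) holds in both directions of time with $\varrho=\frac13$.

The transition law increases stochastically in $x$ on each half. At $x=\frac12$ it jumps upward, from $\frac16\delta_{1/2}+\frac12\lambda_-+\frac13\lambda_+$ to $\frac13\delta_{1/2}+\frac13\lambda_-+\frac13\lambda_+$. So the forward half of (M) holds.

The operator has an eigenvalue but is not a multiple of the identity. By Lemma 2.2, the copula is therefore no $C_{p,q}$. This chain and its time reversal show that neither half of (M) can be dropped. ⋄

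## 5. Classification of Stationary Chains

A stationary Markov chain is determined by the law of $(X_0,X_1)$. When the two marginals agree, the finite-valued exceptions reduce to a single family.

**Theorem 5.1.** *Let $\{X_t\}$ be a stationary real Markov chain with an arbitrary non-degenerate marginal cdf $F$, and let $S=S_F$. Then $(X_0,X_1)$ satisfies (M) and (EP) with coefficient $\varrho>0$ if and only if there are $p,q>0$ with $pq=\varrho^2$ for which one of the following holds, where $u=F(x)$ and $v=F(y)$.*

*(a) We have $p,q\le1$, $\ \ell(S)-\log(p/q)\subset\ell(S)$, and*
$$P(X_0\le x,\,X_1\le y)=C_{p,q}(u,v).$$

*(b) The set $S$ is finite with at least two points, $\ \log(q/p)-\ell(S)=\ell(S)$, and*
$$P(X_0\le x,\,X_1\le y)=uv+\min\{p\,uv,\ q(1-u)(1-v)\}.$$

*Proof.* For infinite $S$ this is Theorem 4.3, whose converse part also covers (a) for finite $S$. So let $S$ be finite.

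The non-increasing elements of $\mathcal H_F$ form the cone generated by the basis $\{e_s:s\in\ell(S)\}$. Property (M) says that $T$ and its adjoint preserve this cone. Property (EP) says that $T/\varrho$ is orthogonal on the finite-dimensional space $\mathcal H_F$. Together they make $T/\varrho$ an automorphism of the cone, so it permutes the unit vectors $e_s$.

By (2.1), the induced permutation of $\ell(S)\subset\mathbb R$ preserves distances. It is therefore the identity or a non-trivial reflection $s\mapsto c-s$. The identity gives (a) with $p=q=\varrho$. The reflection gives, for $u,v\in S$,
$$\begin{aligned}D(u,v)&=\varrho\sqrt{u(1-u)v(1-v)}\;e^{-|\ell(u)+\ell(v)-c|/2}\\&=\varrho\min\{e^{-c/2}uv,\ e^{c/2}(1-u)(1-v)\},\end{aligned}$$
which is (b). Conversely, (b) says that $Te_s=\varrho\,e_{c-s}$ with $c=\log(q/p)$. Then $T/\varrho$ is orthogonal and self-adjoint on $\mathcal H_F$, and it preserves the cone. ∎

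**Corollary 5.2.** *Let $\{X_t\}$ be a stationary Markov chain with marginal cdf $F$ that is not i.i.d.*

*(a) Suppose $F$ is continuous. Then $(X_0,X_1)$ satisfies (M) and (EP) if and only if $\{X_t\}$ is a Markov MARGP process or the time reversal of one.*

*(b) Suppose $F$ has an atom of mass $z^*\in(0,1)$ at its lower endpoint and no other atom. Then $(X_1,X_0)$ satisfies (M) and (EP) if and only if $\{X_t\}$ is a Markov TARGP process with censoring probability $z^*$, up to a monotone marginal transformation.*

*Proof.* In (a), $\ell(S)=\mathbb R$, so all $p,q\in(0,1]$ are allowed. If $p\ge q$, apply Proposition 3.2 with $\gamma=p$ and $\beta=q/p$. If $p<q$, use $C_{p,q}^\top=C_{q,p}$.

In (b), apply Theorem 5.1 to the reversed chain. Here $\ell(S)=[\ell(z^*),\infty)$, so the inclusion holds precisely when $p\le q$. Thus $(X_0,X_1)$ has copula $C_{\gamma,\gamma\beta}$ with $\gamma=q$ and $\beta=p/q$. By Propositions 3.2 and 3.4, the Markov chain with this pair law is the TARGP process. ∎

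## 6. Application to Fund Redemption Data

DKRS report $\beta=0.8619$ and $\gamma=0.5778$ for their redemption series. We take these values as given and use the Markov version, from which their estimators are derived.

***Forecasts.*** Before censoring, today's value explains the fraction $\gamma^2\beta\approx0.288$ of the variance of every observable of tomorrow's value. Five days ahead, the fraction is about $0.002$. By Proposition 3.4, these figures are upper bounds for the censored series. They are attained by every observable that is constant up to the level reached by $h$ build-up steps from the threshold. In the fitted model, a breach of an extremely high reserve is thus exactly as predictable, in this sense, as a breach of a moderate one.

***Standard Errors.*** Corollary 3.3 applies with $r\approx0.536$. For any average of a square-integrable observable, serial dependence multiplies the asymptotic variance by a factor between $0.30$ and $3.32$. Standard errors of such averages computed as if the data were independent are therefore too small by a factor of at most $1.83$. This holds regardless of the shape parameter of the marginal.

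## 7. Conclusion

Among monotone models with infinitely many values, equal predictability of all observables leaves only two parameters, which are those of the MARGP process. Continuous marginals yield this process and its time reversal, and censored marginals yield the TARGP process.

Two questions remain open. We have not classified the chains that are monotone in one direction of time only, of which Remark 4.6 gives an example. Moreover, the stability statement in Corollary 4.4 comes without a rate.
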